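\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ProbHat}{\widehat{\mathbb{P}}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\data}{\mathcal{D}_N}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[A Short Proof of a Wasserstein Error Bound]
{A Short Proof of a Data-Driven Error Bound in Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Wasserstein distance is a common measure of the error made when an unknown
distribution is replaced by a discrete one built from samples. Figueiredo, Adams
and Laurenti showed that, with high confidence, this error is bounded through a
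mixed integer linear program formed from the sample counts on a partition. We
give a shorter, self-contained proof of their theorem, with the same program and
the same confidence. A single random relabeling of the regions supplies both a
transport plan and a feasible point of the program that dominates its cost. This
removes the two max-min problems of the original proof and the reduction of one
to the other.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that $N$ independent samples $\data=(x_1,\dots,x_N)$ of an unknown
distribution $\Prob$ are summarized by a discrete distribution $\ProbHat$. How
large can the Wasserstein distance $\W_\rho(\Prob,\ProbHat)$ be? For the
empirical distribution the question goes back to Dudley \cite{Dudley}, and the
rates of convergence are now well understood \cite{BLG,FG,WB}. Such rates are
fixed before the data are seen. Figueiredo, Adams and Laurenti
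\cite[Theorem~3.1]{FAL} instead obtained a bound $\epsilon(\data)$ that adapts to
the sample. They count the samples in each region of a partition, enclose the
mass of each region in a Clopper--Pearson interval \cite{CP}, and compute
$\epsilon(\data)$ by a mixed integer linear program (MILP). Their proof, the only
one we know of, starts from a max-min problem over distributions and couplings,
reduces it to a finite max-min problem, and relaxes that to the MILP.

Our proof rests on the observation that the MILP is a maximization, so one
feasible point is enough to bound its value from below. To find that point, we
draw $X\sim\Prob$ and change the label of its region as rarely as possible so
that the new label has the empirical frequencies. The new label says where to
transport $X$, and the joint law of the old and new labels is the feasible point.

The tools are classical. The relabeling is the maximal coupling
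\cite{Lindvall,Thorisson}, in the keep-or-redraw form also used in speculative
sampling \cite{LKM}. The same coupling appears in \cite{FAL} as an explicit
matrix adapted from \cite[Theorem~6.15]{Villani}. Matching as much mass as
possible inside each region underlies the bounds of \cite{BLG,FG,WB}; see
\cite[Chapter~2]{CNR} for an exposition, and \cite{HY} for a recent use of
maximally coupled labels. Our contribution is the direct route from this coupling
to the MILP.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:results} states the
theorem and compares the two proofs, and Section~\ref{sec:conclusion} concludes.
The complete proof is in the Appendix and relies on none of the cited results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[M]=\{1,\dots,M\}$. The sets $\Delta^M$ and $\Delta^{M\times M}$
consist of the vectors and matrices whose entries are nonnegative and sum to one,
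and $\delta_c$ is the unit mass at $c$. The sample has law $\Prob^N$, while $\Pr$
and $\E$ refer to auxiliary random variables. Take $N$ independent uniform
variables on $[0,1]$ and let $B_p$ count those that are at most $p$. Then $B_p$
is binomial with parameters $(N,p)$ and is nondecreasing in $p$.

\subsection{Wasserstein Distance}
Fix $\rho\ge1$ and a norm $\norm{\cdot}$ on $\R^d$. For distributions $\Prob$ and
$\mathbb{Q}$ of bounded support,
\[
  \W_\rho(\Prob,\mathbb{Q})^\rho=\inf\,\E\norm{X-Y}^\rho ,
\]
where the infimum runs over all couplings, that is, all jointly defined
$X\sim\Prob$ and $Y\sim\mathbb{Q}$.

\section{Theoretical Results}\label{sec:results}

\subsection{A-Posteriori Probability Bounds}
Let $\Prob$ be a distribution on a bounded Borel set $\sX\subset\R^d$. Fix a
partition of $\sX$ into Borel regions $C_1,\dots,C_M$ and points $c_i\in C_i$.
For $\data=(x_1,\dots,x_N)\sim\Prob^N$, let $K_i$ be the number of samples in
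$C_i$, and set
\[
  \pi_i=\frac{K_i}{N},\qquad
  \ProbHat=\sum_{i=1}^M\pi_i\,\delta_{c_i},\qquad
  D_{ij}=\sup_{x\in C_i}\norm{x-c_j}^\rho .
\]

\begin{theorem}[Figueiredo, Adams and Laurenti \cite{FAL}]\label{thm:main}
Let $\beta\in(0,1)$. For $k=0,\dots,N$, define the Clopper--Pearson limits
$\ell(k),u(k)\in[0,1]$ by $\ell(0)=0$, $u(N)=1$ and
\begin{equation}\label{eq:cp}
  \Pr\bigl(B_{\ell(k)}\ge k\bigr)=\frac{\beta}{2M}\quad(k>0),\qquad
  \Pr\bigl(B_{u(k)}\le k\bigr)=\frac{\beta}{2M}\quad(k<N).
\end{equation}
Define $\epsilon(\data)\ge0$ by
\begin{equation}\label{eq:milp}
\begin{aligned}
  \epsilon(\data)^\rho={}&
  \sup_{\omega\in\Delta^M,\ \gamma\in\Delta^{M\times M}}\
  \sum_{i,j=1}^M D_{ij}\,\gamma_{ij}\\
  &\text{s.t.}\quad
  \begin{cases}
    \ell(K_i)\le\omega_i\le u(K_i), & i\in[M],\\
    \sum_j\gamma_{ij}=\omega_i,\quad \sum_j\gamma_{ji}=\pi_i, & i\in[M],\\
    \gamma_{ii}\ge\min\{\omega_i,\pi_i\}, & i\in[M].
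  \end{cases}
\end{aligned}
\end{equation}
Then $\W_\rho(\Prob,\ProbHat)\le\epsilon(\data)$ with $\Prob^N$-probability at
least $1-\beta$.
\end{theorem}

The limits are well defined, because each binomial tail in \eqref{eq:cp} is a
polynomial in the parameter that runs monotonically between $0$ and $1$. The case
$\beta\ge1$, formally allowed in \cite{FAL}, asserts nothing. The statement in
\cite{FAL} puts the convention $u=1$ at count $1$, evidently a misprint for count
$N$, where the equation has no solution. Our proof uses the equation for $u(k)$
only when $u(k)<1$, so it applies equally if one also sets $u(1)=1$.

\begin{remark}[Comparison with existing literature]
The deterministic part of the proof in \cite{FAL} has five steps:
\begin{enumerate}
\item[(a)] pass to a supremum, over all distributions compatible with the
intervals, of an infimum over couplings;
\item[(b)] bound the cost on $C_i\times\{c_j\}$ by $D_{ij}$;
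\item[(c)] identify the result with a finite max-min problem over vectors and
matrices;
\item[(d)] write down a matrix with large diagonal and compute its row and column
sums;
\item[(e)] replace the inner minimum by a constrained maximum.
\end{enumerate}
Step (c) requires that every matrix with the right marginals be induced by a
coupling of the two distributions. This is left implicit in \cite{FAL}, and it
takes a second construction with conditional distributions, as in
\cite[Lemma~A.1]{JP}. Our proof goes in the opposite direction, from a coupling
to its matrix, for which there is nothing to construct. Steps (a), (c) and (e)
disappear. The matrix is that of step (d), but it arises as a joint law, so its
entries are never computed and the single identity \eqref{eq:law} verifies both
the coupling and the marginal constraints. The statistical part is the same union
bound as in \cite{FAL}. We include the standard argument for the coverage of the
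intervals (cf.\ \cite[Section~9.2]{CB}), which is quoted there from the
literature.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Theorem~\ref{thm:main} follows from one coupling and a union bound. The longer
route of \cite{FAL} also yields an intermediate max-min bound, which is not part
of the theorem and which we bypass. The proof below never uses that $c_i\in C_i$
or that the $c_i$ are distinct. It therefore also covers the choice made in
\cite[Algorithm~1]{FAL}, where $c_M$ is the center of $\sX$ and need not belong
to $C_M$.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}
From now on $\omega_i=\Prob(C_i)$. We first treat a fixed sample.

\begin{proposition}\label{prop:fixed}
If $\ell(K_i)\le\omega_i\le u(K_i)$ for all $i\in[M]$, then
$\W_\rho(\Prob,\ProbHat)\le\epsilon(\data)$.
\end{proposition}

\begin{proof}
Put $m_i=\min\{\omega_i,\pi_i\}$ and $s=\sum_j(\pi_j-m_j)=1-\sum_j m_j$. Draw
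$X\sim\Prob$ and let $I$ be the label of its region. With probability
$m_I/\omega_I$, \emph{keep} the label and set $J=I$. Otherwise \emph{redraw} it,
setting $J=j$ with probability $(\pi_j-m_j)/s$.

The probability that $I=j$ and the label is kept is $m_j$, so a redraw has
probability $s$. (Thus either denominator can vanish only on a null event.) Hence
\begin{equation}\label{eq:law}
  \Pr(J=j)=m_j+(\pi_j-m_j)=\pi_j ,
\end{equation}
and so $c_J\sim\ProbHat$. The joint law $\gamma_{ij}=\Pr(I=i,\,J=j)$ has
marginals $\omega$ and $\pi$, and $\gamma_{ii}\ge m_i$. Together with the
hypothesis, this says that $(\omega,\gamma)$ is feasible in \eqref{eq:milp}.
Since $X\in C_I$,
\[
  \W_\rho(\Prob,\ProbHat)^\rho\le\E\norm{X-c_J}^\rho\le\E D_{IJ}
  =\sum_{i,j}D_{ij}\gamma_{ij}\le\epsilon(\data)^\rho. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:fixed} and the union bound, it suffices to show that
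each of the $2M$ events $\{u(K_i)<\omega_i\}$ and $\{\ell(K_i)>\omega_i\}$ has
probability at most $\beta/(2M)$. Empty events may be ignored. The count $K_i$
has the law of $B_{\omega_i}$. If $k$ is the largest count with $u(k)<\omega_i$,
then $u(k)<1$, so monotonicity of $B_p$ and \eqref{eq:cp} give
\[
  \Prob^N\bigl(u(K_i)<\omega_i\bigr)\le\Pr(B_{\omega_i}\le k)
  \le\Pr(B_{u(k)}\le k)=\frac{\beta}{2M}.
\]
Likewise, if $k$ is the smallest count with $\ell(k)>\omega_i$, then $\ell(k)>0$
and
\[
  \Prob^N\bigl(\ell(K_i)>\omega_i\bigr)\le\Pr(B_{\omega_i}\ge k)
  \le\Pr(B_{\ell(k)}\ge k)=\frac{\beta}{2M}. \qedhere
\]
\end{proof}

\subsection{Proof of Measurability}
The event $\{\W_\rho(\Prob,\ProbHat)\le\epsilon(\data)\}$ is determined by
$(K_1,\dots,K_M)$, a Borel function of $\data$ with finitely many values, and is
therefore Borel.

\end{document}
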